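\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cE}{\mathcal{E}}

\title{Fast and Minimax Optimal Algorithms for Segmented Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed design segmented regression, we observe $n$ noisy values of a
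$k$-piecewise linear function in $d$ dimensions and want to estimate it in
mean-squared error. Dynamic programming attains the minimax rate, but takes
time quadratic in $n$. The known nearly-linear time estimators have weaker
error bounds and use more than $k$ pieces.

We show that neither loss is necessary. We give a deterministic algorithm that,
for every $k$ and every design, runs in time $O(nd^2\log n)$, outputs $k$
pieces, and attains the minimax rate $O(\sigma^2k(d+\log(en/k))/n)$ without
knowing the noise level $\sigma$. A variant runs in time
$O(nd^2)+\poly(k,d,\log n)$. Under misspecification, both satisfy an oracle
inequality with leading constant $1+\eps$. One ingredient is a
$(1+\eps)$-approximation algorithm for least squares segmentation into $k$
pieces whose running time is nearly linear for all $k$.
\end{abstract}

\section{Introduction}

In a fixed design \emph{regression} problem, we see pairs $(x_i,y_i)$ in which
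$y_i$ is a noisy measurement of $f(x_i)$, and we want to estimate the values
$f(x_i)$ with small mean-squared error (MSE). When $f$ is linear, ordinary least
squares does this at the optimal rate, in time linear in the number $n$ of
samples. This paper is about \emph{segmented} regression, where $f$ is linear on
each of $k$ intervals whose endpoints are unknown.

The least squares fit among all $k$-piecewise linear functions still has the
optimal rate, which is of order $k/n$ up to a logarithm. However, the dynamic
program (DP) that computes it~\cite{BP98} takes quadratic time. Acharya,
Diakonikolas, Li, and Schmidt~\cite{ADLS16} gave greedy merging algorithms that
run in nearly-linear time. Their error bound is of order $\sqrt{k/n}$ up to a
logarithm, and their guarantees require about $2k$ output pieces. Dyadic
CART~\cite{Don97,CG21} is also fast, and comes within logarithmic factors of the
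optimal rate, but it needs still more pieces and a penalty tuned to the noise
level. This leaves the question of whether a fast algorithm can give all the
guarantees of the DP.

We show that it can. The main obstacle, pointed out in~\cite{ADLS16}, is that
the least squares objective is dominated by noise, so approximating it within a
constant factor says nothing useful about the MSE. We therefore work in two
stages. The first replaces the data by a summary from which almost all of the
noise has been removed, and which still ranks the $k$-piecewise linear functions
almost correctly. On this summary, a multiplicative approximation is enough. The
second stage computes one, with no extra pieces, in time that depends only
logarithmically on $k$.

\section{Preliminaries}

We use the model of~\cite{ADLS16}. The points $x_1,\dots,x_n\in\R^d$ are fixed,
and we observe
\[
  y_i=f(x_i)+\xi_i ,
\]
where the $\xi_i$ are independent and sub-Gaussian with variance proxy
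$\sigma^2$, that is, $\mathbb{E}\,e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all
$t\in\R$. One known coordinate of $\R^d$ is the \emph{partition coordinate}, and
the points are given in increasing order of this coordinate. Ties are allowed.

\begin{definition}
A function $h:\R^d\to\R$ is \emph{$k$-piecewise linear} if there are a partition
of $\R$ into intervals $J_1,\dots,J_k$ and vectors
$\theta_1,\dots,\theta_k\in\R^d$ such that $h(x)=\langle\theta_j,x\rangle$
whenever the partition coordinate of $x$ lies in $J_j$.
\end{definition}

Piecewise polynomial regression is the case $x_i=(1,t_i,\dots,t_i^{d-1})$. We
identify a function with the vector of its values at $x_1,\dots,x_n$, so that
$\MSE(\fhat)=\frac1n\norm{\fhat-f}^2$. Let $X$ be the matrix with rows $x_i^T$,
and let $r\ge1$ be its rank. We assume $n\ge16$ and $k\le n$. Logarithms are
natural unless a base is shown.

We write $(a,b]=\{a+1,\dots,b\}$. A \emph{partition} $P$ is always a partition
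of $[n]$ into $|P|$ nonempty intervals, called its \emph{pieces}. Its
\emph{cuts} are the right endpoints of its pieces other than $n$. It is a
\emph{$T$-partition} if all its cuts lie in the set $T\subseteq[n-1]$. The
common refinement of $P$ and $Q$ is $P\wedge Q$, and
$|P\wedge Q|<|P|+|Q|$.

For $z\in\R^n$ and an interval $I$, let $z_I$ agree with $z$ on $I$ and vanish
elsewhere. Let $V_I=\{(X\theta)_I:\theta\in\R^d\}$ and
$V_P=\bigoplus_{I\in P}V_I$, with orthogonal projections $\Pi_I$ and $\Pi_P$.
Let $T_X$ be the set of $i$ for which $x_i$ and $x_{i+1}$ differ in the
partition coordinate. The $k$-piecewise linear functions are then the vectors
that lie in $V_P$ for some $T_X$-partition with $|P|\le k$. Finally, put
\[
  \err_z(I)=\norm{z_I-\Pi_Iz}^2,\qquad
  \err_z(P)=\sum_{I\in P}\err_z(I)=\norm{z-\Pi_Pz}^2 .
\]
If $I\subseteq I'$, then $\err_z(I)\le\err_z(I')$. If $P'$ refines $P$, then
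$V_P\subseteq V_{P'}$, and hence
\begin{equation}\label{eq:pyth}
  \err_z(P)-\err_z(P')=\norm{\Pi_{P'}z-\Pi_Pz}^2\ge0 .
\end{equation}

\subsection{Our Contributions}

Our main result is that the statistical guarantee of the DP can be had in the
running time of greedy merging.

\begin{theorem}[informal statement of Theorems~\ref{thm:time-main} and~\ref{thm:main}]
\label{thm:inf-main}
There is a deterministic algorithm \textsc{StableFit} which, given $X$, $y$, and
$k$, runs in time $O(nd^2\log n)$ and outputs a $k$-piecewise linear function
$\fhat$. If $f$ is $k$-piecewise linear, then with probability at least $0.99$,
\[
  \MSE(\fhat)\le O\left(\sigma^2\,\frac{kr+k\log(en/k)}{n}\right).
\]
\end{theorem}

There are no assumptions on the design, on the lengths of the pieces, or on the
sizes of the jumps. The algorithm needs no information about the noise.

For $k\ge3$, $r\ge2$, and $kr\le n$, the rate is minimax optimal up to an
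absolute constant. To see this, take Gaussian noise and
$x_i=(1,i,\dots,i^{r-1})$. The model contains a subspace of dimension $kr$, on
which the minimax risk is $\sigma^2kr/n$. It also contains all $k$-piecewise
constant vectors, for which the minimax risk is
$\Omega(\sigma^2k\log(en/k)/n)$~\cite{GHZ20,SHH22}. The tail bound in
Theorem~\ref{thm:main} integrates to a matching bound on the expected MSE.

When $k$ and $d$ are at most a small power of $n$, we can also remove the factor
$\log n$ from the running time. The cost is then that of one classical least
squares fit.

\begin{theorem}[informal statement of Theorems~\ref{thm:time-linear} and~\ref{thm:linear}]
There is a deterministic algorithm \textsc{BlockStableFit} which has the
guarantees of Theorem~\ref{thm:inf-main} on the number of pieces and the MSE,
and runs in time $O(nd^2)+\poly(k,d,\log n)$.
\end{theorem}

The second stage of \textsc{StableFit} solves a worst-case optimization problem,
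which includes the construction of V-optimal histograms as the case $x_i=1$.

\begin{theorem}[informal statement of Theorems~\ref{thm:time-seg} and~\ref{thm:seg}]
\label{thm:inf-seg}
There is a deterministic algorithm \textsc{Segment} which, given $X$, any
$z\in\R^n$, $k$, and $\eps\in(0,1]$, runs in time
$nd^2\log n\cdot\poly(1/\eps)$ and outputs a partition into at most $k$ pieces
whose error $\err_z$ is within a factor $1+\eps$ of the best such partition.
\end{theorem}

\subsection{Comparison to prior work}

\paragraph{Dynamic programming and greedy merging.}
The exact DP takes time $O(n^2(d^2+k))$. The main algorithm of~\cite{ADLS16}
takes time $O(nd^2\log n)$, is given the noise variance, outputs $O(k)$ pieces,
and has the error bound
\[
  O\left(\sigma^2\,\frac{k(r+\log n)}{n}+\sigma\sqrt{\frac kn}\,\log n\right).
\]
Variants in the same paper dispense with the variance and reduce the number of
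pieces to $2k+1$. The square-root term is present in all of them, and in the
multidimensional extension~\cite{DLV20}. For constant $d$ and $\sigma$, reaching
MSE $\alpha$ takes time $\widetilde O(k/\alpha^2)$ with these bounds and
$\widetilde O(k/\alpha)$ with ours. L\"o{\ss}er et al.~\cite{LSS25} give another
merging method with good empirical accuracy. We do not know of a risk bound for
it.

\paragraph{Dyadic CART.}
The best rate we know of for a nearly-linear time piecewise polynomial
estimator, without conditions on the pieces, is that of Donoho's Dyadic
CART~\cite{Don97}, as analyzed by Chatterjee and Goswami~\cite{CG21}. For fixed
degree and equally spaced points, it runs in time $O(n)$ and has risk
$O(\sigma^2k\log(en/k)\log n/n)$, given a penalty of order $\sigma^2\log n$. The
extra logarithm arises because $k$ intervals may split into order $k\log(en/k)$
dyadic ones. Our first stage is also a penalized least squares estimator, and
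its analysis uses the standard model selection argument~\cite{BM01}. In place of
dyadic intervals it uses an interval system from the range query
literature~\cite{Yao82,AS87}, and it chooses the penalty from the data. Other
sparse interval systems are used in change point detection, for instance
in~\cite{KBLM23}.

\paragraph{Histogram approximation.}
Guha, Koudas, and Shim~\cite{GKS06} gave a $(1+\eps)$-approximation with $k$
pieces in time $O(n)+k^3\poly(\log n,1/\eps)$, and Tatti~\cite{Tat19} made it
strongly polynomial. This is nearly linear only for $k$ up to about $n^{1/3}$.
For general $k$, the nearly-linear time algorithms we know of either output more
than $k$ pieces~\cite{ADHLS15} or approximate a penalized
objective~\cite{LSX21}. To our knowledge, Theorem~\ref{thm:inf-seg} is new even
for histograms.

Its proof starts from Lagrangian relaxation. Aggarwal, Schieber, and
Tokuyama~\cite{AST94} combine this with an exchange of subpaths to solve the
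problem exactly when the interval costs have the Monge property. Least squares
errors lack this property, and there can be a duality gap. We deal with the gap
by a dichotomy. If the multiplier is small, we splice together two solutions, in
the spirit of the rounding of Jain and Vazirani~\cite{JV01}. If it is large, we
show that an optimal solution lies in a narrow band of the DP table.

\subsection{Agnostic guarantees}

From here on, $f$ is arbitrary. Let $f^*$ be a $k$-piecewise linear function of
least MSE, and let $P^*$ be a $T_X$-partition with $|P^*|\le k$ and
$f^*\in V_{P^*}$. Put
\[
  \OPT_k=\MSE(f^*),\qquad \zeta=f-f^*,\qquad D=\norm{\zeta}^2=n\cdot\OPT_k .
\]
Both of our estimators take a parameter $\eps\in(0,1]$. We prove that, for every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
  \MSE(\fhat)\le(1+\eps)\,\OPT_k
  +O\left(\frac{\sigma^2}{\eps}\cdot\frac{kr+k\log(en/k)+\log(1/\delta)}{n}\right).
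\end{equation}
All implied constants in this paper are absolute. Theorem~\ref{thm:inf-main} is
the case $\OPT_k=0$ and $\eps=1$. In comparison, the agnostic bounds
of~\cite{ADLS16} have an unspecified constant in front of $\OPT_k$, as well as
the square-root term.

\subsection{Mathematical Preliminaries}

We need only one tail bound.

\begin{fact}[special case of~\cite{HKZ12}]\label{fact:tail}
If $\Pi$ is a fixed orthogonal projection of rank at most $m$, then
$\Pr[\norm{\Pi\xi}^2>\sigma^2(2m+3t)]\le e^{-t}$ for all $t>0$.
\end{fact}

Fix $\delta\in(0,1)$. The following quantity is the statistical cost of one
piece. It appears only in the analysis.
\[
  \nu=5\sigma^2\left(r+\log\frac{en}{k}+\frac1k\log\frac3\delta\right).
\]

\begin{lemma}\label{lem:noise}
Let $\cE$ be the event that $\norm{\xi}^2\le n\nu$ and that
$\norm{\Pi_P\xi}^2\le\nu\max(|P|,k)$ for every partition $P$. Then
$\Pr[\cE]\ge1-2\delta/3$.
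\end{lemma}

\begin{proof}
By Fact~\ref{fact:tail} with $m=n$ and $t=\log(3/\delta)$, the first inequality
fails with probability at most $\delta/3$. For $k\le m\le n$, there are at most
$\binom nm\le(en/k)^m$ partitions with $m$ pieces, and for each of them $\Pi_P$
has rank at most $mr$. Apply Fact~\ref{fact:tail} to each, with
$t=m\log(en/k)+m+\log(3/\delta)$. We have $\sigma^2(2mr+3t)\le m\nu$, and the
total failure probability is at most $\sum_{m\ge1}e^{-m}\delta/3\le\delta/3$.
A partition with fewer than $k$ pieces can be refined to one with $k$ pieces,
which does not decrease $\norm{\Pi_P\xi}$.
\end{proof}

\subsection{Runtime of linear least squares}

As in~\cite{ADLS16}, running times count exact operations on real numbers. We do
not address numerical stability. For an interval $I$, let
$G=\sum_{i\in I}x_ix_i^T$ and $u=\sum_{i\in I}z_ix_i$. Any solution $\theta$ of
$G\theta=u$, such as $G^+u$, is a least squares fit on $I$, and
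$\err_z(I)=\norm{z_I}^2-u^T\theta$. Meyer~\cite{Mey73} gives formulas for the
pseudoinverse of any rank-one modification of any matrix $G$. They use a bounded
number of matrix-vector products with $G$ and $G^+$ and a bounded number of
rank-one corrections. This gives the following, with no assumption on ranks.

\begin{fact}\label{fact:window}
The least squares fit on an interval and its error can be maintained in time
$O(d^2)$ per insertion or deletion of a point.
\end{fact}

In particular, $\Pi_Pz$ can be computed in time $O(nd^2)$. The same time
suffices for a \emph{sweep}, by which we mean evaluating $\err_z$ along a
sequence of intervals whose left and right endpoints are both nondecreasing.

\section{Approximating the least squares fit in nearly-linear time}
\label{sec:seg}

In this section, $z\in\R^n$, $T\subseteq[n-1]$, and $k\le2n$ are arbitrary. All
partitions are $T$-partitions, $\err$ means $\err_z$, and
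$\opt=\min_{|P|\le k}\err(P)$.

\subsection{The segmentation algorithm}

We first round the errors to a geometric scale, a device familiar
from~\cite{GKS06}, and keep only the longest intervals at each scale. Call the
elements of $T\cup\{0,n\}$ \emph{vertices}. For a vertex $b$ and $t\ge0$, let
$p_t(b)$ be the smallest vertex $a\le b$ with $\err((a,b])\le t$. Since $\err$
is monotone under inclusion, $p_t(b)$ is nondecreasing in $b$, and one sweep
computes it for all $b$.

For $t_0>0$, $\rho>1$, and $t_1\ge t_0$, define a weighted acyclic multigraph
$H(t_0,\rho,t_1)$ as follows. Its \emph{thresholds} are
$t_0,t_0\rho,t_0\rho^2,\dots$, up to the first that is at least $t_1$. For every
threshold $t$ and vertex $b$ with $p_t(b)<b$, it has an edge from $p_t(b)$ to
$b$ of weight $t$. A path $P$ from $0$ to $n$ defines a partition with one piece
per edge, and its weight satisfies $w(P)\ge\err(P)$.

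\begin{lemma}\label{lem:round}
For every partition $P$ with $\err(P)\le t_1$, there is a path $P'$ from $0$ to
$n$ in $H(t_0,\rho,t_1)$ with $|P'|\le|P|$ and
$w(P')\le\rho\,\err(P)+t_0|P|$.
\end{lemma}

\begin{proof}
Let the pieces of $P$ be $I_j=(b_{j-1},b_j]$. Let $w_j$ be the least threshold
that is at least $\err(I_j)$, so that $w_j\le\rho\,\err(I_j)+t_0$. We show by
induction on $j$ that every vertex $b\le b_j$ can be reached from $0$ with at
most $j$ edges and weight at most $w_1+\dots+w_j$. The case $j=0$ is trivial,
and for $j\ge1$ we may assume $b>b_{j-1}$. Then $(b_{j-1},b]\subseteq I_j$, so
$p_{w_j}(b)\le b_{j-1}$. Append the edge from $p_{w_j}(b)$ to $b$ to the path
given by the induction hypothesis.
\end{proof}

Given such a graph and $\lambda>0$, let $F_\lambda(b)$ be the minimum of
$w(P)+\lambda|P|$ over paths from $0$ to $b$, or $\infty$ if there is none. Let
$P_\lambda$ be a path attaining $F_\lambda(n)$. These can be computed in time
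linear in the number of edges. The relevant scale for $\lambda$ turns out to be
\[
  \gamma=\min_{|P|\le k}\frac{\err(P)}{k+1-|P|},
  \qquad\text{which satisfies}\qquad \frac{\opt}{k}\le\gamma\le\opt .
\]
Algorithm~\ref{alg:seg} uses two subroutines, which we construct in
Section~\ref{sec:sub}.

\begin{lemma}[finding the scale]\label{lem:scale}
In time $O(nd^2\log n)$ we can find either a partition with at most $k$ pieces
and error $0$, or a number $\gamma_0>0$ with
$\gamma_0\le\gamma\le256\gamma_0$.
\end{lemma}

\begin{lemma}[splicing]\label{lem:splice}
Given partitions $P,P'$ with $|P'|\le k<|P|$, we can find in time $O(nd^2)$ a
partition $P''$ with $|P''|\le k$ and the following property. If $\lambda\ge0$
and both $\err(P)+\lambda(|P|-k)$ and $\err(P')+\lambda(|P'|-k)$ are at most
$M$, then $\err(P'')\le M+2\lambda$.
\end{lemma}

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{Segment}{$z,T,k,\eps$}
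\State Find $\gamma_0$ by Lemma~\ref{lem:scale}, or return the partition of
       error $0$ that it produces.
\State Let $\eta=\eps/20$ and build
       $H=H(\eta\gamma_0/k,\,1+\eta,\,256k\gamma_0)$.
\State Let $\lambda_j=\eta\gamma_0(1+\eta)^j$, and let $J$ be the first index
       with $\lambda_J\ge512\gamma_0$.
\State \textbf{if} $|P_{\lambda_0}|\le k$ \textbf{then return} $P_{\lambda_0}$.
       \label{line:first}
\State By bisection, find $j<J$ with
       $|P_{\lambda_j}|>k\ge|P_{\lambda_{j+1}}|$, and let $\lambda=\lambda_j$.
\State Let $P''$ be the splice of $P_{\lambda_j}$ and $P_{\lambda_{j+1}}$
       (Lemma~\ref{lem:splice}).
\State \textbf{if} $\lambda\le\eta\,\err(P'')$ \textbf{then return} $P''$.
       \label{line:second}
\State Call a pair $(b,i)$ \emph{admissible} if $0\le i\le k$ and
       $|i-F_\lambda(b)/\lambda|\le2/\eta$.
\State \textbf{return} a lightest path $0=b_0<b_1<\dots<b_m=n$ in $H$ with all
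       $(b_i,i)$ admissible. \label{line:third}
\EndFunction
\end{algorithmic}
\caption{Approximate least squares segmentation.}
\label{alg:seg}
\end{algorithm}

\subsection{Runtime of \textsc{Segment}}

\begin{theorem}\label{thm:time-seg}
For $\eps\in(0,1]$, \textsc{Segment} runs in time
$O\bigl(nd^2\log n+n(d^2+\eps^{-1})\,\eps^{-1}\log(2k/\eps)\bigr)$.
\end{theorem}

\begin{proof}
The graph $H$ has $L=O(\eps^{-1}\log(2k/\eps))$ thresholds, so it has at most
$nL$ edges and is built in time $O(nd^2L)$. The bisection makes
$O(\log J)=O(1/\eps)$ shortest path computations of cost $O(nL)$ each. Every
vertex is in $O(1/\eps)$ admissible pairs, so a DP over these pairs carries out
line~\ref{line:third} in time $O(nL/\eps)$. Lemmas~\ref{lem:scale}
and~\ref{lem:splice} account for the remaining steps.
\end{proof}

\subsection{Analysis of \textsc{Segment}}

\begin{theorem}\label{thm:seg}
For $\eps\in(0,1]$, \textsc{Segment} returns a $T$-partition with at most $k$
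pieces and error at most $(1+\eps)\,\opt$.
\end{theorem}

\begin{proof}
Let $w^*$ be the least weight of a path from $0$ to $n$ in $H$ with at most $k$
edges. Since $\gamma_0\le\opt\le256k\gamma_0$, Lemma~\ref{lem:round} gives
$w^*\le(1+2\eta)\opt$. For every $\lambda>0$, the definition of $P_\lambda$
gives
\begin{equation}\label{eq:dual}
  \err(P_\lambda)+\lambda(|P_\lambda|-k)\le w^* .
\end{equation}

We first check that the bisection is well defined. Let $P$ attain $\gamma$. Then
$\err(P)\le k\gamma\le256k\gamma_0$, so Lemma~\ref{lem:round} gives a path with
at most $|P|$ edges and weight at most
\[
  (1+\eta)\gamma(k+1-|P|)+\eta\gamma_0<2\gamma(k+1-|P|)\le\lambda_J(k+1-|P|).
\]
Thus $F_{\lambda_J}(n)<\lambda_J(k+1)$, which forces $|P_{\lambda_J}|\le k$. The
bisection maintains an index whose path has more than $k$ edges and a larger
index whose path has at most $k$, until they are adjacent. We now consider the
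three ways in which the algorithm can stop when $\opt>0$.

\emph{Line~\ref{line:first}.} Let $P=P_{\lambda_0}$. By the definition of
$\gamma$, we have
$\lambda_0(k-|P|)\le\eta\gamma(k+1-|P|)\le\eta\,\err(P)$. Hence
\eqref{eq:dual} gives $\err(P)\le w^*/(1-\eta)\le(1+\eps)\opt$.

\emph{Line~\ref{line:second}.} Let $\lambda'=(1+\eta)\lambda=\lambda_{j+1}$.
Both terms on the left of~\eqref{eq:dual} are nonnegative for $P_\lambda$, so
$\err(P_\lambda)+\lambda'(|P_\lambda|-k)\le(1+\eta)w^*$. The same bound holds
for $P_{\lambda'}$, by \eqref{eq:dual} applied to $\lambda'$.
Lemma~\ref{lem:splice} now gives
\[
  \err(P'')\le(1+\eta)w^*+2\lambda'\le(1+\eta)w^*+4\eta\,\err(P'').
\]
Therefore $\err(P'')\le\frac{(1+\eta)(1+2\eta)}{1-4\eta}\,\opt\le(1+\eps)\opt$.

\emph{Line~\ref{line:third}.} In this case
$w^*\le2\,\opt\le2\,\err(P'')<2\lambda/\eta$. Let $b_0<\dots<b_m$ be a path from
$0$ to $n$ of weight $w^*$ with $m\le k$. Its first $i$ edges show that
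\[
  F_\lambda(b_i)\le w^*+\lambda i .
\]
Its remaining edges, together with $|P_\lambda|>k$, show that
\[
  \lambda k<F_\lambda(n)\le F_\lambda(b_i)+w^*+\lambda(k-i).
\]
So $|i-F_\lambda(b_i)/\lambda|\le w^*/\lambda<2/\eta$, and every pair $(b_i,i)$
is admissible. The returned path therefore has at most $k$ edges and weight at
most $w^*\le(1+\eps)\opt$.
\end{proof}

\subsection{The two subroutines}\label{sec:sub}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
Let $\Delta=|P|-|P'|$ and $q=|P|-k+2$. If $q\ge\Delta$, then $|P'|\ge k-2$, and
we can take $P''=P'$. Assume that $q<\Delta$.

Let $h(i)$ be the number of cuts of $P$ in $[i]$ minus the number of cuts of
$P'$ in $[i]$. Then $h(0)=0$ and $h(n)=\Delta$. Moreover, $h$ increases only at
cuts of $P$, and only by one. For $0<j<\Delta$, let $s_j$ be the first $i$ with
$h(i)=j$, which lies in $T$. Set $s_0=0$ and $s_\Delta=n$. Each of the $\Delta$
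intervals $(s_{j-1},s_j]$ contains exactly one more cut of $P$ than of $P'$.

Arrange these intervals in a cycle, and call a union $W$ of $q$ cyclically
consecutive ones a \emph{window}. Let $v^W$ agree with $\Pi_{P'}z$ on $W$ and
with $\Pi_Pz$ elsewhere. Then $v^W\in V_{P^W}$, where the cuts of $P^W$ are the
cuts of $P'$ in $W$, the cuts of $P$ outside $W$, and the at most two points
$s_j$ that separate $W$ from its complement. Hence $|P^W|\le|P|-q+2=k$.

Every point lies in exactly $q$ of the $\Delta$ windows. With $\alpha=q/\Delta$,
the average of $\norm{z-v^W}^2$ over the windows is therefore
\[
  (1-\alpha)\err(P)+\alpha\,\err(P')
  \le M-\lambda\bigl((1-\alpha)|P|+\alpha|P'|-k\bigr)=M+2\lambda .
\]
We return $P^W$ for the window that minimizes $\norm{z-v^W}^2$. Once the two
fits are known, prefix sums of their squared residuals find it in time $O(n)$.
\end{proof}

The next proof combines three known ideas. We start from the min-max version of
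the problem, as in~\cite{Tat19}. We solve it by sorted matrix
search~\cite{JM78}. We then refine the estimate with tests of increasing
accuracy, as in~\cite{ESZ02}.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Call $t\ge0$ \emph{feasible} if some partition with at most $k$ pieces has error
at most $t$ on every piece. Since $p_t$ is monotone, this holds exactly when
iterating $p_t$ from $n$ reaches $0$ within $k$ steps, so one sweep decides it.
If $0$ is feasible, we are done. Otherwise let $\beta>0$ be the least feasible
value. It is the error of some interval between two vertices, and
$\beta\le\opt\le k\beta$.

\emph{Computing $\beta$.} We maintain $t_-<\beta\le t_+$, starting from $t_-=0$
and $t_+=\err([n])$. Call an interval between two vertices \emph{active} if its
error lies strictly between $t_-$ and $t_+$. When no interval is active,
$\beta=t_+$.

For a vertex $b$, the left endpoints of the active intervals $(a,b]$ form a
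range of consecutive vertices. It runs from the first $a\le b$ with
$\err((a,b])<t_+$ up to, but not including, $p_{t_-}(b)$. Both ends are
nondecreasing in $b$. Hence so is the vertex $a_b$ whose rank is the average of
their ranks, rounded down. A constant number of sweeps thus computes all the
ranges and all the values $\err((a_b,b])$. Let $t$ be a weighted median of these
values, weighted by the sizes of the ranges; it can be found in time $O(n)$. At
least a quarter of the active intervals have error at least $t$, and at least a
quarter have error at most $t$. We set $t_+=t$ if $t$ is feasible and $t_-=t$
otherwise. After $O(\log n)$ rounds, no interval is active.

\emph{Refining the estimate.} We maintain $\gamma_0\le\gamma\le R\gamma_0$,
starting from $\gamma_0=\beta/k$ and $R=k^2$. While $R>256$, put
$\lambda=\gamma_0R^{1/2}$ and $\rho=R^{1/4}/2$, and compute $F_\lambda(n)$ in
the graph $H(\lambda/(2k),\rho,k\lambda)$.

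If $F_\lambda(n)<\lambda(k+1)$, then
$\err(P_\lambda)<\lambda(k+1-|P_\lambda|)$. This implies $|P_\lambda|\le k$ and
$\gamma<\lambda=\gamma_0R^{1/2}$. Conversely, suppose that
$\gamma<\lambda/(2\rho)=\gamma_0R^{1/4}$, and let $P$ attain $\gamma$. Then
$\err(P)\le k\lambda$, and Lemma~\ref{lem:round} gives a path with at most $|P|$
edges and weight less than
$\frac\lambda2(k+1-|P|)+\frac\lambda2\le\lambda(k+1-|P|)$. So
$F_\lambda(n)<\lambda(k+1)$. Thus the test places $\gamma$ either in
$[\gamma_0,\gamma_0R^{1/2}]$ or in $[\gamma_0R^{1/4},\gamma_0R]$, and the new
ratio is at most $R^{3/4}$.

Since $\rho\ge R^{1/8}$ and $R\le k^2$, a round takes $O(\log k/\log R)$ sweeps.
The values $1/\log R$ grow by a factor of at least $4/3$ per round and stay
below $1$. So all rounds together take $O(\log k)$ sweeps.
\end{proof}

\section{A minimax optimal algorithm}\label{sec:main}

From now on, $\err$ means $\err_y$, and partitions may have cuts anywhere unless
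we say otherwise. We will run \textsc{Segment} on the summary $g=\Pi_Qy$, for a
partition $Q$ that has few pieces and cannot be improved much by further cuts.
The second requirement resembles the stopping condition in the weak regularity
lemma of Frieze and Kannan~\cite{FK99}.

\begin{definition}
A partition $Q$ is \emph{$\mu$-stable} if $\err(Q)-\err(Q\wedge P)\le\mu|P|$ for
every partition $P$.
\end{definition}

\subsection{The two-stage algorithm}

To find a stable partition, we use a sparse graph in which every interval is a
path of bounded length. Such graphs are classical~\cite{Yao82,AS87}. We include
a construction because we need to know the form of the edges.

\begin{lemma}\label{lem:spanner}
There is a graph $S_N$ on $\{0,\dots,N\}$ in which any $a<b$ are joined by an
increasing path with at most four edges. It has $O(N\log\log(N+2))$ edges and
can be built in time of the same order.
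\end{lemma}

\begin{proof}
Let $s$ be the least power of two with $s\ge\log_2(2N)$. For every power of two
$p\le2N$ and every vertex $i$ such that $p\le s$ or $s$ divides $i$, include the
edges $p\lfloor i/p\rfloor\to i$ and $i\to p\lceil i/p\rceil$. Omit loops and
edges that leave $\{0,\dots,N\}$. There are
$O(N\log(2s)+(N/s+1)\log(2N))$ edges, as claimed.

Given $a<b$, let $p\le2N$ be the largest power of two with a multiple $m$ in
$[a,b]$. This multiple is unique, since otherwise $p\le N$ and $[a,b]$ contains
a multiple of $2p$. If $p\le s$, take the path $a,m,b$. If $p>s$, then $s$
divides $m$, and we take $a,\ s\lceil a/s\rceil,\ m,\ s\lfloor b/s\rfloor,\ b$.
Repeated vertices are dropped.
\end{proof}

The first stage starts from a \emph{base partition} $B$ with endpoints
$0=b_0<\dots<b_N=n$. In this section $B$ consists of singletons, and so is
$0$-stable. Section~\ref{sec:linear} uses a coarser one. An edge $i\to j$ of
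$S_N$ stands for the interval $(b_i,b_j]$, so a path from $0$ to $N$ is a
partition. For $\lambda>0$, let $Q_\lambda$ be such a path that minimizes
$\err(Q)+\lambda|Q|$. The errors are not rounded here.

Algorithm~\ref{alg:main} lowers the penalty as far as a budget of $K$ pieces
allows. This is how it adapts to the unknown noise level. The absolute constant
$c\in(0,1/4]$ is fixed in the proof of Lemma~\ref{lem:transfer}.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{Stabilize}{$y,B,k,K$}
\State Among partitions with at most $2k$ pieces whose cuts are cuts of $B$,
\Statex \hspace{3em} find one whose error $A$ is within a factor $2$ of the
        least, using \textsc{Segment}.
\State \textbf{if} $A=0$ \textbf{then return} this partition.
\State Let $\lambda_j=2^jA/(n+K)$ and $J=\lceil\log_2(n+K)\rceil$.
\State \textbf{if} $|Q_{\lambda_0}|\le K$ \textbf{then return} $Q_{\lambda_0}$.
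\State By bisection, find $j\le J$ with
       $|Q_{\lambda_{j-1}}|>K\ge|Q_{\lambda_j}|$, and \textbf{return}
       $Q_{\lambda_j}$.
\EndFunction
\Statex
\Function{StableFit}{$X,y,k,\eps$}
\State Let $\eta=c\eps$ and $K=\lceil16k/\eta^2\rceil$. Let $B$ be the partition
       into singletons.
\State $Q\gets\textsc{Stabilize}(y,B,k,K)$ and $g\gets\Pi_Qy$.
\State $\widehat P\gets\textsc{Segment}(g,T_X,k,\eta)$.
\State \textbf{return} the least squares fit $\fhat=\Pi_{\widehat P}\,g$.
\EndFunction
\end{algorithmic}
\caption{Segmented regression through a stable partition.}
\label{alg:main}
\end{algorithm}

The bisection is well defined whenever $K\ge16k$. Indeed, by
Lemma~\ref{lem:spanner}, the partition of error $A$ is refined by a path with at
most $8k$ edges. Hence $\lambda|Q_\lambda|\le A+8k\lambda$ for all $\lambda$.
Since $\lambda_J\ge A$, we get $|Q_{\lambda_J}|\le8k+1\le K$.

\subsection{Runtime of \textsc{StableFit}}

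\begin{theorem}\label{thm:time-main}
For $\eps\in(0,1]$, \textsc{StableFit} outputs a $k$-piecewise linear function
in time
\[
  O\bigl(nd^2\log n+n(d^2+\eps^{-1})\,\eps^{-1}\log(2k/\eps)\bigr).
\]
For constant $\eps$, this is $O(nd^2\log n)$.
\end{theorem}

\begin{proof}
For each power of two $p$, the corresponding edges of $S_n$ are prefixes or
suffixes of the intervals into which the multiples of $p$ divide $[n]$. By
Fact~\ref{fact:window}, their errors can be computed in time $O(nd^2)$ per value
of $p$, and in time $O(nd^2\log n)$ overall. The bisection makes
$O(\log\log(n+K))$ shortest path computations of cost $O(n\log\log n)$ each,
which is $O(n\log(n/\eps))$ in total. Theorem~\ref{thm:time-seg} bounds the two
calls to \textsc{Segment}. The output is $k$-piecewise linear because
$\widehat P$ is a $T_X$-partition with at most $k$ pieces.
\end{proof}

\subsection{Analysis of \textsc{StableFit}}

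\begin{theorem}\label{thm:main}
Let $f$ be arbitrary, let $\eps\in(0,1]$, and let $\delta\in(0,1)$. With
probability at least $1-\delta$, the output of \textsc{StableFit}
satisfies~\eqref{eq:oracle}.
\end{theorem}

We prove one lemma for each stage. Both are deterministic statements about
outcomes in $\cE$, so $B$ and $Q$ may depend on the data.

\begin{lemma}\label{lem:stable}
Suppose that $\cE$ holds, $K\ge16k$, and $B$ is $\mu_0$-stable. Then
\textsc{Stabilize} returns a partition with at most $K$ pieces that is
$O(D/K+\nu+\mu_0)$-stable.
\end{lemma}

\begin{proof}
A partition of error $0$ is $0$-stable, so assume $A>0$. Let $Q=Q_\lambda$ be
the output. It has at most $K$ pieces by construction.

\emph{Moving cuts to $B$.} For a partition $P$, form $\overline P$ by replacing
every cut that is not a cut of $B$ by the two ends of the piece of $B$ that it
splits. Then $|\overline P|\le2|P|$. Let $Q'$ be any partition whose cuts are
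cuts of $B$. The pieces of $Q'\wedge\overline P$ that $P$ splits are exactly the
pieces of $B$ that $P$ splits. Therefore
\[
  \err(Q'\wedge\overline P)-\err(Q'\wedge\overline P\wedge P)
  =\err(B)-\err(B\wedge P)\le\mu_0|P| .
\]
By~\eqref{eq:pyth}, this implies
\begin{equation}\label{eq:snap}
  \err(Q'\wedge\overline P)\le\err(Q'\wedge P)+\mu_0|P| .
\end{equation}
Taking $Q'=\{[n]\}$ and $P=P^*$ gives
\begin{equation}\label{eq:snapstar}
  \err(\overline{P^*})\le\norm{y-f^*}^2+k\mu_0 .
\end{equation}

\emph{$Q$ is $(16\lambda+\mu_0)$-stable.} Fix $P$. A piece of
$Q\wedge\overline P$ that is not a piece of $Q$ is adjacent to a cut of
$\overline P$, so there are at most $4|P|$ such pieces. Replace each by at most
four edges of $S_N$. This gives a path that refines $Q\wedge\overline P$ and has
at most $|Q|+16|P|$ edges. By the optimality of $Q$ and~\eqref{eq:snap},
\[
  \err(Q)\le\err(Q\wedge\overline P)+16\lambda|P|
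  \le\err(Q\wedge P)+(16\lambda+\mu_0)|P| .
\]

\emph{The penalty is small.} It remains to show that
$\lambda\le8D/K+16\nu+\mu_0$. Since $y-f^*=\zeta+\xi$, the
bound~\eqref{eq:snapstar} and the event $\cE$ give $A\le4D+4n\nu+2k\mu_0$. This
settles the case $\lambda=\lambda_0=A/(n+K)$.

Otherwise, $Q'=Q_{\lambda/2}$ has $m>K$ pieces. Compare it with a path of at
most $8k\le m/2$ edges that refines $\overline{P^*}$. By~\eqref{eq:snapstar},
\[
  \frac{\lambda m}{4}\le\frac\lambda2(m-8k)\le\norm{y-f^*}^2-\err(Q')+k\mu_0 .
\]
Let $R=Q'\wedge P^*$, which has at most $2m$ pieces. Since $f^*\in V_R$, we have
$\err(Q')\ge\err(R)=\norm{y-f^*}^2-\norm{\Pi_R(\zeta+\xi)}^2$. Using $\cE$, we
conclude that
\[
  \frac{\lambda m}{4}\le\norm{\Pi_R(\zeta+\xi)}^2+k\mu_0\le2D+4m\nu+k\mu_0 .
\]
Dividing by $m/4$ and using $m>K\ge16k$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\eta$ and $K$ be as in \textsc{StableFit}. Suppose that $\cE$ holds, and
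that $Q$ has at most $K$ pieces and is $\mu$-stable with $\mu=O(D/K+\nu)$. Let
$g=\Pi_Qy$, and let $\fhat$ be a $k$-piecewise linear function with
$\norm{g-\fhat}^2\le(1+\eta)\norm{g-f^*}^2$. If $c$ is a small enough constant,
then
\[
  \norm{\fhat-f}^2\le(1+\eps)D+O(k\nu/\eps).
\]
\end{lemma}

\begin{proof}
By the choice of $K$, we have $k\mu=O(\eta^2D+k\nu)$.

We first show that $g$ is close to $f^*$. Let $R=Q\wedge P^*$, which has at most
$2K$ pieces. Since $f^*\in V_R$, we can write
$g-f^*=\Pi_R\zeta+\Pi_R\xi-(\Pi_Ry-g)$. By~\eqref{eq:pyth} and stability, the
last term has squared norm at most $k\mu$. Hence
\begin{equation}\label{eq:close}
  \norm{g-f^*}^2\le3(D+2K\nu+k\mu)=O(D+k\nu/\eta^2).
\end{equation}

Next we show that $f-g$ is nearly orthogonal to $v=f^*-\fhat$. There is a
partition $P$ with $|P|\le2k$ and $v\in V_P$. Both $v$ and $g$ lie in
$V_{Q\wedge P}$, so
\[
  \langle f-g,v\rangle=\langle y-g,v\rangle-\langle\xi,v\rangle
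  =\langle\Pi_{Q\wedge P}\,y-g,\,v\rangle-\langle\Pi_P\xi,v\rangle .
\]
By~\eqref{eq:pyth}, stability, and $\cE$, this is at most
$(\sqrt{2k\mu}+\sqrt{2k\nu})\norm{v}$. Therefore
\begin{equation}\label{eq:cross}
  2\langle f-g,v\rangle\le\frac{4k(\mu+\nu)}{\eta}+\eta\norm{v}^2
  =O(\eta D+k\nu/\eta)+\eta\norm{v}^2 .
\end{equation}

Let $Z=\norm{\fhat-f}^2$. Expanding $Z$ and $D$ around $g$ gives
\[
  Z-D=\norm{g-\fhat}^2-\norm{g-f^*}^2+2\langle f-g,v\rangle
  \le\eta\norm{g-f^*}^2+2\langle f-g,v\rangle .
\]
Substituting \eqref{eq:close}, \eqref{eq:cross}, and $\norm{v}^2\le2Z+2D$, we
get $(1-2\eta)Z\le(1+O(\eta))D+O(k\nu/\eta)$. As $\eta\le1/4$, this gives
$Z\le(1+C\eta)D+Ck\nu/\eta$ for a constant $C$ that does not depend on $c$. Any
$c\le\min(1/4,1/C)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise}, we may assume that $\cE$ holds. By
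Lemma~\ref{lem:stable} with $\mu_0=0$, the partition $Q$ has at most $K$ pieces
and is $O(D/K+\nu)$-stable. By Theorem~\ref{thm:seg},
\[
  \norm{g-\fhat}^2\le(1+\eta)\,\err_g(P^*)\le(1+\eta)\norm{g-f^*}^2 .
\]
So Lemma~\ref{lem:transfer} applies. Dividing its conclusion by $n$
gives~\eqref{eq:oracle}.
\end{proof}

\section{A linear-time algorithm}\label{sec:linear}

The factor $\log n$ in Theorem~\ref{thm:time-main} has two sources, the calls to
\textsc{Segment} and the work on the graph $S_n$. For small $k$, the first can
be removed with two known results.

\begin{fact}[\cite{Tat19}, building on~\cite{GKS06}]\label{fact:tatti}
Consider a nonnegative cost on the intervals of a sequence of length at most $n$
that is monotone under inclusion and zero on empty intervals. A partition into
at most $k$ pieces whose total cost is within a factor $1+\eps$ of the least can
be found with $O(k^2\log^2n+k^3\log k\log n+k^3\eps^{-2}\log n)$ operations and
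cost evaluations.
\end{fact}

\begin{fact}[\cite{IMH82}, with Strassen's matrix multiplication]\label{fact:solve}
A solution of a consistent, possibly singular, $r\times r$ linear system can be
found in time $O(r^{2.81})$.
\end{fact}

In time $O(nd^2)$, we replace $X$ by $r$ of its columns that span its column
space. This changes none of the spaces $V_I$, and we keep the set $T_X$. For a
vector $z$, we can compute the prefix sums of $x_ix_i^T$, $z_ix_i$, and $z_i^2$
in time $O(nr^2)$. After that, Fact~\ref{fact:solve} gives $\err_z(I)$ and
$\norm{\Pi_Iz}^2$ for any interval $I$ in time $O(r^{2.81})$. Applying
Fact~\ref{fact:tatti} to the sequence of intervals between consecutive allowed
cuts, we obtain the guarantee of Theorem~\ref{thm:seg} in time
$O(nr^2)+\poly(k,r,\log n,1/\eps)$.

\subsection{The block algorithm}

To remove the second source, we find a stable base partition with fewer pieces.
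Let $\eta$ and $K$ be as in \textsc{StableFit}, and put
\[
  \ell=r+\lceil\log n\rceil,\qquad q=\lceil\log\log n\rceil .
\]
If $n\le(K\ell q)^2$, then \textsc{BlockStableFit} simply calls
\textsc{StableFit}. Otherwise, it divides $[n]$ into \emph{cells} of $\ell$
consecutive points, and groups these into \emph{blocks} of $q$ consecutive
cells. The last cell and the last block may be shorter. A \emph{test} of a block
is either the coordinate projection onto one of its cells, or the projection
$\Pi_I$ for a union $I$ of consecutive cells in it. The remaining steps are in
Algorithm~\ref{alg:block}. Note that there are more than $K$ blocks and that
$k\le\sqrt n$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Fit $y$ by least squares on every block, and let $e\in\R^n$ be the
       residual.
\State Give each block the \emph{score} $\max_M\norm{Me}^2$, where $M$ ranges
       over its tests.
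\State Split the $K$ blocks of highest score into singletons, and keep the other
       blocks whole.
\State Run \textsc{StableFit} with this base partition $B$, using
       Fact~\ref{fact:tatti} in place of \textsc{Segment}.
\end{algorithmic}
\caption{\textsc{BlockStableFit}, for $n>(K\ell q)^2$.}
\label{alg:block}
\end{algorithm}

\subsection{Runtime of \textsc{BlockStableFit}}

\begin{theorem}\label{thm:time-linear}
For $\eps\in(0,1]$, \textsc{BlockStableFit} outputs a $k$-piecewise linear
function in time $O(nd^2)+\poly(k,d,\log n,1/\eps)$.
\end{theorem}

\begin{proof}
If $n\le(K\ell q)^2$, the bound of Theorem~\ref{thm:time-main} is
$\poly(k,d,\log n,1/\eps)$. Otherwise, there are $O(nq/\ell)$ tests in all.
Since $\ell\ge\max(r,\log n)$, computing the scores takes time
\[
  O(nr^2+nqr^{2.81}/\ell)\le O(nr^2+nr^2q/\ell^{0.19})=O(nr^2).
\]
The base partition has $N\le\lceil n/(\ell q)\rceil+K\ell q=O(n/(\ell q))$
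pieces. So $S_N$ has $O(n/\ell)$ edges, and their errors are computed in time
$O(nr^{2.81}/\ell)=O(nr^2)$. The bisection makes $O(q)$ shortest path
computations, of total cost $O(nq/\ell)=O(n)$. The least squares fits take time
$O(nr^2)$, and the two uses of Fact~\ref{fact:tatti} were bounded above.
\end{proof}

\subsection{Analysis of \textsc{BlockStableFit}}

\begin{theorem}\label{thm:linear}
Let $f$ be arbitrary, let $\eps\in(0,1]$, and let $\delta\in(0,1)$. With
probability at least $1-\delta$, the output of \textsc{BlockStableFit}
satisfies~\eqref{eq:oracle}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume $n>(K\ell q)^2$. There are at most
$n^k$ nonempty sets of at most $k$ cells. By Fact~\ref{fact:tail} and a union
bound, with probability at least $1-\delta/3$, the sum of $\xi_i^2$ over each
such set is at most
\begin{equation}\label{eq:cells}
  \sigma^2\bigl(2k\ell+3k\log n+3\log(3/\delta)\bigr)=O(k\nu).
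\end{equation}
Here we used $k\le\sqrt n$. Assume that this event and $\cE$ both hold, which
has probability at least $1-\delta$. We will show that $B$ is
$O(D/K+\nu)$-stable. Lemmas~\ref{lem:stable} and~\ref{lem:transfer} then
give~\eqref{eq:oracle}, as in the proof of Theorem~\ref{thm:main}. Let $\tau$ be
the largest score of a block that was kept whole.

\emph{$B$ is $6\tau$-stable.} Fix a partition $P$. At most $2|P|$ pieces of
$B\wedge P$ are not pieces of $B$. Each of them lies in a block that was kept
whole, where $y-\Pi_By$ agrees with $e$. By~\eqref{eq:pyth}, the difference
$\err(B)-\err(B\wedge P)$ is the sum of $\norm{\Pi_Ie}^2$ over these pieces $I$.
Each such $I$ is a disjoint union of at most three intervals: one union of
consecutive cells, and two intervals that each lie within a cell. On each of
these three parts $I'$ we have $\norm{\Pi_{I'}e}^2\le\tau$. Since $V_I$ is
contained in the orthogonal sum of the $V_{I'}$, we get
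$\norm{\Pi_Ie}^2\le3\tau$, as required.

\emph{$\tau=O(D/K+\nu)$.} We use the idea of~\cite{ADLS16} that most of the
highest-scoring intervals contain no breakpoint. The $K$ split blocks all have
score at least $\tau$, and at least $K-k\ge K/2$ of them lie within a single
piece of $P^*$. Among the latter, let $\mathcal F$ consist of the $k$ blocks $I$
with the smallest values of $\norm{\zeta_I}$. Then
$\sum_{I\in\mathcal F}\norm{\zeta_I}^2\le2kD/K$. For $I\in\mathcal F$ we have
$f^*_I\in V_I$, and so
\[
  e_I=\xi_I-\Pi_I\xi+(\zeta_I-\Pi_I\zeta).
\]
Let $M_I$ be a test that attains the score of $I$. It is an orthogonal
projection onto a space of vectors supported in $I$. Hence
\[
  k\tau\le\sum_{I\in\mathcal F}\norm{M_Ie}^2
  \le3\sum_{I\in\mathcal F}
     \bigl(\norm{M_I\xi}^2+\norm{\Pi_I\xi}^2+\norm{\zeta_I}^2\bigr).
\]
Any family of at most $k$ disjoint intervals extends to a partition with at most
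$2k+1$ pieces. By $\cE$, the terms $\norm{\Pi_I\xi}^2$ therefore sum to at most
$3k\nu$. The same holds for the terms $\norm{M_I\xi}^2$ in which $M_I$ is a test
of the second kind. The terms in which $M_I$ is a coordinate projection sum to
$O(k\nu)$ by~\eqref{eq:cells}. Thus $k\tau=O(k\nu+kD/K)$, which completes the
proof.
\end{proof}

\end{document}
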